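\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\Ev}{\mathbf{E}}
\parskip=\medskipamount

\begin{document}

\begin{titlepage}

\begin{center}
{\Large\bf Bagging and the Power Rule:\\[4pt]
A Short Derivation of the von Mises Expansion\\[4pt]
of a Bagged Functional}\\[2em]
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{1cm}

\begin{abstract}
To bag a statistic is to replace it by its mean over resamples of some
size $M$.  Buja and Stuetzle (2016) showed that the result, viewed as a
functional of the resampling distribution, has a von Mises expansion
that stops at order $M$, and that its influence functions are multiples
of the Efron--Stein ANOVA terms of the original statistic.

We give a short proof.  One linear substitution turns the polynomial
$(1+\sum s_i(t_i-1))^M$ into the bagged functional and the polynomial
$\prod (t_i-1)$ into an ANOVA term.  The formula for the influence
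functions is then the power rule of calculus, and the exact finite
expansion is the binomial theorem.  No terms are counted, and nothing
about the ANOVA terms is assumed beyond their definition.
\end{abstract}

\end{titlepage}

\section{Notation, Assumptions and Background for Bagged Functionals}

Consider a real-valued statistical functional $\theta$ and a resample
size $M\ge1$.  The value of $\theta$ at the empirical distribution of
$x_1,\ldots,x_M$ will be written $\theta(x_1,\ldots,x_M)$.  This
function is symmetric, and we take it to be measurable.  The sample
space is arbitrary.  Bagging is due to Breiman~(1996); in the form given
to it by Buja and Stuetzle~(2016), it produces the functional
\[
\theta^B_M(F) ~=~ \Ev_F\,\theta(X_1,\ldots,X_M) ~,
\]
where $\Ev_F$ indicates that the $X_i$ are i.i.d.~$F$.  The usual
bootstrap average arises when $F$ is the empirical distribution $F_N$
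of $N$ observations and $M=N$.

We will evaluate $\theta^B_M$ at mixtures of $F$ with finitely many
distributions $G_1,\ldots,G_r$, not necessarily distinct:
\[
\tilde F ~=~ \Bigl(1-\sum_{j=1}^r s_j\Bigr)F+\sum_{j=1}^r s_jG_j ~,
\qquad s_j\ge0,\quad \sum s_j\le1 ~.
\]
Our only assumption is that $\theta^B_M$ is defined at the mixtures
under discussion, that is, $\Ev_{\tilde F}|\theta|<\infty$.
Equivalently, $\theta$ is integrable under every $M$-fold product with
factors among $F,G_1,\ldots,G_r$.  Neither continuity nor boundedness
is required.

The three theorems below are those of Buja and Stuetzle~(2016), and
this note contributes only a proof.  Its device, a linear map that
replaces monomials by prescribed numbers, is borrowed from the umbral
calculus (see Rota 1964).  The closest earlier arguments come from the
theory of $U$-statistics and of polynomials in a measure; we compare
them with ours at the end of Section~5.

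\section{Preliminaries 1: Influence Functions and von Mises Expansions}

The $k$'th order influence function of a functional $T$ at $F$ is
\[
\psi_k(x_1,\ldots,x_k) ~=~
\left.\frac{\partial^k}{\partial s_1\cdots\partial s_k}\right|_{s=0}
T\Bigl(\bigl(1-\sum s_j\bigr)F+\sum s_j\delta_{x_j}\Bigr) ~,
\]
with derivatives taken from the right.  The von Mises expansion of $T$
around $F$ is the Taylor series of $s\mapsto T((1-s)F+sG)$ at $s=0$,
evaluated at $s=1$ and expressed through these functions:
\[
T(G) ~=~ T(F)+\sum_{k\ge1}\frac1{k!}\,\Ev_G\,\psi_k(X_1,\ldots,X_k) ~.
\]
When the $\psi_k$ have vanishing marginals under $F$, the expectations
can also be written $\int\psi_k\,d(G-F)^{\otimes k}$.  For background
see Serfling~(1980, chap.~6).  The expansion can fail for a general $T$,
even when all $\psi_k$ exist.  For $T=\theta^B_M$ we therefore have two
tasks: to find the influence functions $\psi^B_k$, and to show that the
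expansion holds.

\section{Preliminaries 2: ANOVA Terms as Polynomials}

For $0\le k\le M$, the partial expectations and the ANOVA terms of
$\theta$ (Hoeffding 1961, Efron and Stein 1981) are the symmetric
functions
\begin{eqnarray*}
\mu_k(x_1,\ldots,x_k) &=& \Ev_F\,\theta(x_1,\ldots,x_k,X_{k+1},\ldots,X_M) ~,\\
\alpha^M_k(x_1,\ldots,x_k) &=& \sum_{S\subseteq\{1,\ldots,k\}}
       (-1)^{k-|S|}\,\mu_{|S|}(x_i: i\in S) ~.
\end{eqnarray*}

Give each distribution $G_j$ a variable $t_j$.  Let $L$ be the linear
map from polynomials in $t_1,\ldots,t_r$ of degree at most $M$ to real
numbers whose values on monomials are
\begin{equation}\label{L}
L[\,t_{j_1}\cdots t_{j_k}\,] ~=~ \Ev\,\mu_k(Y_1,\ldots,Y_k) ~,
\qquad Y_i\sim G_{j_i}\ \mbox{independent.}
\end{equation}
Indices may repeat, and $L[1]=\mu_0$.  The right side is finite by
Fubini's theorem, and by symmetry it does not depend on the order of the
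indices, so $L$ is well defined.

The alternating sum that defines $\alpha^M_k$ is, term for term, the
one obtained by multiplying out a product of $k$ factors $t-1$.  With
the same $Y_i$, the definition thus reads
\begin{equation}\label{A}
L[\,(t_{j_1}-1)\cdots(t_{j_k}-1)\,] ~=~ \Ev\,\alpha^M_k(Y_1,\ldots,Y_k) ~.
\end{equation}

\section{A Warm-Up Exercise: Contamination at a Single Point}

The case $r=1$, $G_1=\delta_x$, $t=t_1$ shows how $L$ is used.  Among
$M$ draws from $(1-s)F+s\delta_x$, the number $K$ that come from the
second component is binomial, and given $K$ the mean of $\theta$ is
$\mu_K(x,\ldots,x)=L[t^K]$.  The bagged functional is therefore $L$
applied to the binomial generating function:
\[
\theta^B_M((1-s)F+s\delta_x) ~=~ L[\,\Ev\,t^K\,] ~=~ L[\,(1+s(t-1))^M\,] ~.
\]
Its derivative at $s=0$ is
$\psi^B_1(x)=M\,L[t-1]=M\,\alpha^M_1(x)$.

If $t$ is read as a shift operator, this is the classical way of writing
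a Bernstein polynomial through forward differences (see Lorentz 1953).
For the first order link between bagging and H\'ajek projections, see
also Wager, Hastie and Efron~(2014, Appendix~B).

\section{Influence Functions and Expansions of All Orders}

For general $r$ put $G_0=F$, $t_0=1$ and $s_0=1-s_1-\cdots-s_r$.  By
(\ref{L}) and symmetry, the integral of $\theta$ under
$G_{j_1}\otimes\cdots\otimes G_{j_M}$ is $L[t_{j_1}\cdots t_{j_M}]$,
where the index $0$ is now allowed.  Since
$\tilde F=\sum_{j=0}^r s_jG_j$, the distributive law gives
\[
\theta^B_M(\tilde F)
~=~ \sum_{j_1,\ldots,j_M=0}^r s_{j_1}\cdots s_{j_M}\,L[\,t_{j_1}\cdots t_{j_M}\,]
~=~ L\Bigl[\Bigl(\sum_{j=0}^r s_jt_j\Bigr)^M\Bigr] ~,
\]
that is,
\begin{equation}\label{B}
\theta^B_M(\tilde F) ~=~ L\Bigl[\Bigl(1+\sum_{j=1}^r s_j(t_j-1)\Bigr)^M\Bigr] ~.
\end{equation}

Take $r=k$ and $G_j=\delta_{x_j}$.  We may differentiate (\ref{B}) inside
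the brackets, because $L$ merely replaces finitely many monomials in $t$
by constants.  Derivatives of order $k>M$ vanish.  For $k\le M$ the
power rule gives
\[
\psi^B_k(x_1,\ldots,x_k) ~=~ M(M-1)\cdots(M-k+1)\;L[\,(t_1-1)\cdots(t_k-1)\,] ~,
\]
and the last factor is $\alpha^M_k(x_1,\ldots,x_k)$ by (\ref{A}).  This
proves:

\medskip\noindent{\bf Theorem 1:} {\em At $F$, the bagged functional
$\theta^B_M$ has influence functions of every order, namely}
\[
\psi^B_k(x_1,\ldots,x_k) ~=~
\begin{cases}
\dfrac{M!}{(M-k)!}\;\alpha^M_k(x_1,\ldots,x_k) & \mbox{if } k\le M ~,\\[8pt]
0 & \mbox{if } k>M ~.
\end{cases}
\]

Next take $r=1$ and $G_1=G$.  The binomial theorem in (\ref{B}),
followed by (\ref{A}), gives for $0\le s\le1$
\begin{eqnarray*}
\theta^B_M((1-s)F+sG) &=& \sum_{k=0}^M\binom Mk s^k\,L[\,(t_1-1)^k\,]\\
&=& \sum_{k=0}^M\binom Mk s^k\,\Ev_G\,\alpha^M_k(X_1,\ldots,X_k) ~.
\end{eqnarray*}
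This polynomial is its own Taylor series.  Its constant term is
$\theta^B_M(F)$, and $\binom Mk\alpha^M_k=\psi^B_k/k!$ by Theorem~1.
Setting $s=1$ proves:

\medskip\noindent{\bf Theorem 2:} {\em The von Mises expansion of
$\theta^B_M$ around $F$ ends at order $M$ and has no remainder:}
\[
\theta^B_M(G) ~=~ \sum_{k=0}^M\binom Mk\,\Ev_G\,\alpha^M_k(X_1,\ldots,X_k) ~.
\]

The main results are now established.  The two standard properties of
the ANOVA terms played no part, and both can be read off from (\ref{A}).

First, if $G_j=F$, then (\ref{L}) gives $L[t_jq]=L[q]$ for every
polynomial $q$ of degree less than $M$.  Hence (\ref{A}) is zero as soon
as one $Y_i$ has distribution $F$.  Thus $\alpha^M_k$ has vanishing
marginals, and $\Ev_G\,\alpha^M_k$ in Theorem~2 equals
$\int\alpha^M_k\,d(G-F)^{\otimes k}$.

Second, take $r=M=N$ and $G_j=\delta_{y_j}$, where $y_1,\ldots,y_N$ are
data with empirical distribution $F_N$.  Then
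$\theta(F_N)=L[\prod t_j]=L[\prod(1+(t_j-1))]$, and multiplying out
gives the ANOVA expansion.  We set it beside Theorem~2 for $G=F_N$:

\medskip\noindent{\bf Theorem 3:} {\em For $M=N$, every ANOVA term of the
raw statistic reappears, reweighted, in the expansion of the bagged
statistic:}
\begin{eqnarray*}
\theta(F_N) &=& \sum_{k=0}^N~\sum_{1\le j_1<\cdots<j_k\le N}
                \alpha^N_k(y_{j_1},\ldots,y_{j_k}) ~,\\
\theta^B_N(F_N) &=& \sum_{k=0}^N\binom Nk\frac1{N^k}
                \sum_{1\le j_1,\ldots,j_k\le N}\alpha^N_k(y_{j_1},\ldots,y_{j_k}) ~.
\end{eqnarray*}

It remains to say what has been saved.  Buja and Stuetzle expand before
they differentiate.  They sort $(k+1)^M$ summands, set aside those with
a repeated $s_j$, differentiate
$(1-\sum s_i)^{M-\nu}s_{j_1}\cdots s_{j_\nu}$ in two stages, and
recombine factorials and signs.  In (\ref{B}) the power is left intact,
and none of these steps arises.  They then obtain Theorem~2 by inserting
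the $\psi^B_k$ into the von Mises series, without a separate argument
that the series represents the functional.  Here the binomial theorem
supplies that argument.

Two routes shorter than theirs can be assembled from known results.
One is to integrate Hoeffding's ANOVA identity under $G$, which yields
the formula of Theorem~2 at once.  To be self-contained, this route must
prove that identity, and to reach Theorem~1 it must also establish the
vanishing marginals and extract the coefficient of $s_1\cdots s_k$.
Our proofs of Theorems~1 and~2 need none of these three steps.

The other route is the nearest to ours.  It writes $\alpha^M_k$ as the
integral of $\theta$ under the signed measure
$(\delta_{x_1}-F)\otimes\cdots\otimes(\delta_{x_k}-F)\otimes F^{\otimes(M-k)}$,
as is customary for $U$-statistics (for example Gin\'e and Mason 2007,
eq.~(3.2)).  It then needs a rule for the higher derivatives of
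$H\mapsto\int\theta\,dH^{\otimes M}$, proved by iterating a first order
formula or by counting placements of $k$ factors among $M$ arguments,
together with a binomial formula for product measures.  Cuchiero,
Larsson and Svaluto-Ferro~(2018, Lemma~2.3) give such rules for
continuous kernels.  Bakshi, Singh and Tan~(2026, Lemma~7.4) use a
related Taylor argument for multiaffine functions of random matrices.
Equation (\ref{A}) is a transcription of the signed measure formula, and
the underlying multilinearity is the same.  The gain over this route is
smaller than the gain over the original proof, and it is this: no
calculus for measures has to be derived.  Once symmetry has been
absorbed into commuting variables and $F$ has become the number~$1$, the
only object differentiated or expanded is the $M$'th power of an
ordinary affine function.

\end{document}
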